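# Sequential Approximate Message Passing Does Not Need a Centered Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing (AMP) for Bayesian linear regression breaks down when the entries of the design have a small nonzero mean. Experiments from 2014 showed that updating one coordinate at a time removes the problem, but this has remained without proof. We show that sequential AMP obeys an explicit state evolution on every design $W+B$, where $W$ is Gaussian and $B$ is a fixed matrix whose columns have vanishing norm. The rank of $B$ is unrestricted and its operator norm may diverge. The state evolution does not involve $B$, and its error after each sweep is at most that of ordinary AMP on $W$. For symmetric priors, swept AMP is likewise insensitive to $B$. In contrast, parallel AMP is destabilized by a rank-one perturbation of large constant norm.

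**Keywords:** approximate message passing; Gauss–Seidel; parallel; regression; sequential; state evolution

## 1 Introduction

Approximate message passing (Donoho et al., 2009) is a central algorithm in high-dimensional inference. On designs with independent centered Gaussian entries, its error is tracked exactly by a scalar recursion called state evolution (Bayati and Montanari, 2011). It is also fragile. With $p$ covariates, Caltagirone et al. (2014) found that AMP fails once the mean of the entries exceeds a constant multiple of $p^{-1/2}$ standard deviations. They observed numerically that convergence returns when messages are updated *sequentially* instead of *in parallel*. Manoel et al. (2015) developed this observation into the swept AMP algorithm and reported similar behavior on correlated designs. To our knowledge, no theorem accounts for these findings.

Existing remedies change the algorithm or the data. Damping guarantees convergence for Gaussian priors and local stability for strictly convex penalties, with an amount of damping that depends on the spectrum (Rangan, Schniter, Fletcher and Sarkar, 2019). Mean removal (Vila et al., 2015) and spectral cleaning (Ivkov and Schramm, 2025) preprocess the matrix. Vector AMP uses a linear solve, and its state evolution assumes rotational invariance and a bounded spectrum (Rangan, Schniter and Fletcher, 2019).

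The closest analyses of update schedules let a positive fraction of the coordinates move together. They include Çakmak and Opper (2022), who use methods of statistical physics, and Rossetti et al. (2024), who prove a state evolution for partial updates. Dandi et al. (2025) treat block-sequential spin-glass dynamics and conjecture the passage to single-site updates. These works concern matrices of bounded operator norm.

In this article we prove a state evolution for single-coordinate updates that survives perturbations of operator norm as large as $o(\sqrt p)$. In the model of Caltagirone et al., it covers every mean that is $o(1)$ standard deviations. The algorithm uses no damping, no preprocessing and no knowledge of the perturbation. The proof adapts two classical tools to nonlinear iterations with memory. One is the energy identity behind the convergence of Gauss–Seidel (Reich, 1949; Ostrowski, 1954). The other is Matsaev's weak-type bound for triangular truncation (Gohberg and Krein, 1970).

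## 2 Approximate message passing in Bayesian linear regression

We observe
$$y=X\beta+\xi,\qquad X=W+B\in\mathbb R^{n\times p},\qquad \xi\sim N(0,\sigma^2I_n),$$
where $\sigma>0$ is fixed and $p/n\to\alpha\in(0,\infty)$. The entries of $W$ are i.i.d. $N(0,1/n)$, the matrix $B$ is deterministic, and the $\beta_j$ are i.i.d. from a known prior. The variables $W,\beta,\xi$ are independent. We write $X_j$ for the $j$th column of $X$.

For a standard normal $Z$ independent of $\beta_1$, let $\eta(h;\tau)$ and $\nu(h;\tau)$ be the mean and variance of $\beta_1$ given $\beta_1+\sqrt\tau Z=h$. Then $\partial_h\eta=\nu/\tau$. Put
$$\operatorname{mmse}(\tau)=\mathbb E\,\nu(\beta_1+\sqrt\tau Z;\tau),\qquad \Psi(M)=\operatorname{mmse}(\sigma^2+\alpha M),\qquad M_0=\operatorname{var}(\beta_1).$$
All algorithms start from $\mu^0=\mathbb E\beta$.

### 2.1 Sequential message passing

Step $k$ visits a coordinate $j_k$. Steps $(t-1)p+1,\dots,tp$ form sweep $t$ and visit each coordinate once. The order is independent of $(W,\beta,\xi)$. It is *cyclic* if all sweeps use the same permutation, and *reshuffled* if they use independent uniform permutations. A sequential scheme computes
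$$r_k=y-X\mu^{k-1}+\sum_{l<k}c_{kl}r_l,\qquad h_k=\mu^{k-1}_{j_k}+X_{j_k}^\top r_k,\qquad \mu^k_{j_k}=\eta_k(h_k),\tag{2.1}$$
and leaves the other coordinates unchanged. We call $h_k$ the field, and set $c_{kl}=0$ for $l\ge k$.

The two schemes of main interest tune themselves. Starting from $v_j^0=M_0$, they set
$$\tau_k=\sigma^2+\frac1n\sum_jv_j^{k-1},\qquad \eta_k=\eta(\cdot\,;\tau_k),\qquad v^k_{j_k}=\nu(h_k;\tau_k).$$

*Sequential AMP* uses the weights
$$c_{kl}=\frac{\nu(h_l;\tau_l)}{n\tau_l}\,\mathbf 1\{l\text{ is the last visit to }j_l\text{ before step }k\}.$$
This is the usual AMP reduction of sequential relaxed belief propagation, in which messages are expanded to first order and $X_{ij}^2$ is replaced by $1/n$. The memory sum changes in at most two terms per step, so a sweep takes $O(np)$ time and storage.

*Swept AMP* freezes the remembered residual during a sweep. For $k$ in sweep $t\ge2$, its only nonzero weight is
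$$c_{k,(t-1)p}=(\tau_k-\sigma^2)/\tau_{(t-1)p}.$$
This is the scheme of Manoel et al. (2015) with $X_{ij}^2$ replaced by $1/n$, and with the residual stored at the last update of a sweep instead of just after it.

### 2.2 Parallel message passing

Ordinary AMP starts from $r^{-1}=0$ and computes
$$r^t=y-X\mu^t+c_tr^{t-1},\qquad h^t=\mu^t+X^\top r^t,\qquad \mu^{t+1}=\eta_t(h^t).\tag{2.2}$$
Its self-tuned form has $\eta_t=\eta(\cdot\,;\tau_t)$, $\tau_0=\sigma^2+pM_0/n$, and
$$\tau_{t+1}=\sigma^2+\frac1n\sum_j\nu(h^t_j;\tau_t),\qquad c_{t+1}=(\tau_{t+1}-\sigma^2)/\tau_t.$$
When $B=0$, its mean squared error after $t$ iterations tends to $M_t$, where $M_{t+1}=\Psi(M_t)$. This sequence decreases to the largest fixed point $M_\infty$ of $\Psi$.

## 3 A running example

Up to normalization, the design of Caltagirone et al. (2014) is
$$X_{ij}=W_{ij}+\gamma/\sqrt{np}.\tag{3.1}$$
Here $B$ has rank one, $\|B\|=\gamma$ and $\|B_j\|=\gamma/\sqrt p$.

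A heuristic calculation suggests why the schedule matters. The mean adds about $\gamma^2S/p$ to every field, where $S=\sum_j(\beta_j-\mu_j)$. If the denoiser has slope $\chi$, a parallel iteration multiplies $S$ by roughly $-\chi\gamma^2$. One sequential step multiplies it by $1-\chi\gamma^2/p$, which is a contraction until $\gamma$ reaches order $\sqrt p$.

This calculation ignores the dependence between the iterates and $W$, as well as the positive feedback from the memory term. Standard perturbation bounds handle these effects only with constants that grow with $\|X\|$. We need a bound that is uniform in $\|X\|$.

## 4 State evolution and stability analysis

**Assumption 1.** The prior is the image of $N(0,1)$ under a Lipschitz map. On $\mathbb R\times[\sigma^2,\infty)$, the function $\nu$ is bounded above and below by positive constants. For $\tau$ in any bounded subset of $[\sigma^2,\infty)$, the quantities $|\partial_h\nu|$, $|\partial_\tau\nu|$ and $|\partial_\tau\eta|/(1+|h|)$ are bounded.

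Time $t$ is measured in sweeps. For the cyclic order, define $M(t)$ by
$$M(t)=(1-t)_+M_0+\int_{(t-1)_+}^t\Psi\{M(u)\}\,du.\tag{4.1}$$
For the reshuffled order, set $M(0)=M_0$ and, for integers $i\ge0$,
$$M(t)=(i+1-t)M(i)+\int_i^t\Psi\{M(u)\}\,du,\qquad i\le t\le i+1.\tag{4.2}$$

**Theorem 1.** *Suppose that Assumption 1 holds and $\max_j\|B_j\|\to0$. For sequential AMP in cyclic or reshuffled order, and every fixed $t\ge0$,*
$$p^{-1}\|\mu^{\lfloor tp\rfloor}-\beta\|^2\longrightarrow M(t)\quad\text{in probability.}$$
*Moreover, $M_\infty\le M(t)\le M_{\lfloor t\rfloor}$. In particular, $M(t)\to M_\infty$ as $t\to\infty$.*

**Remark 1 (Spike-and-slab priors).** Assumption 1 holds for $(1-\pi)\delta_0+\pi N(m_0,s^2)$ with $0<\pi<1$ and $s>0$. Put $w=s^2\tau/(s^2+\tau)$ and $m=w(h/\tau+m_0/s^2)$. Then $\eta=qm$ and $\nu=qw+q(1-q)m^2$, where
$$\operatorname{logit}q=\operatorname{logit}\pi+\tfrac12\log(w/s^2)-m_0^2/(2s^2)+m^2/(2w).$$
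For $\tau\ge\sigma^2$, the number $w$ stays in a compact subset of $(0,\infty)$, $q$ is bounded below, and $1-q$ has Gaussian decay in $m$. This gives the required bounds. The monotone map from $N(0,1)$ to the prior is locally Lipschitz and its slope tends to $s$ in both tails, so it is Lipschitz.

Insensitivity to $B$ does not depend on the particular memory term. Call the scheme (2.1) *$L$-regular* if every $\eta_k$ has difference quotients in $[1/L,L]$ and, for every sweep $\mathcal S$,

- $\sum_{l<\min\mathcal S}\max_{k\in\mathcal S}|c_{kl}|\le L$;
- $|c_{kl}|\le L/p$ whenever $k,l\in\mathcal S$;
- $\sum_l|c_{k+1,l}-c_{kl}|\le L/p$ whenever $k,k+1\in\mathcal S$.

Under Assumption 1, all $\tau_k$ lie in a fixed interval $[\sigma^2,\tau_{\max}]$. Hence every realization of sequential or swept AMP is $L$-regular for a fixed $L$.

Write $\mu^k(X)$ for the iterates on the data $(X,X\beta+\xi)$. Write $\mu^k(W)$ for those on $(W,W\beta+\xi)$ with the same order.

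**Theorem 2.** *Suppose that Assumption 1 holds and the prior is symmetric about zero. The permutations may be arbitrary.*

*(a) Consider an $L$-regular scheme with non-random weights and non-random odd denoisers, and let $\alpha/2\le p/n\le2\alpha$. There are $C,\varepsilon_0>0$, depending only on $L,\alpha,\sigma$ and the prior, with the following property. If $p^{-1/2}\le\varepsilon\le\varepsilon_0$ and $\max_j\|B_j\|\le\varepsilon$, then with probability at least $1-C\exp(-p^{1/4})$ over $W$,*
$$p^{-1}\,\mathbb E_{\beta,\xi}\|\mu^{tp}(X)-\mu^{tp}(W)\|^2\le C^t\varepsilon^{2/3},\qquad t=1,\dots,p.$$

*(b) If $\max_j\|B_j\|\to0$, then self-tuned swept AMP satisfies $p^{-1}\|\mu^{tp}(X)-\mu^{tp}(W)\|^2\to0$ in probability for every fixed integer $t$.*

The parallel scheme behaves in the opposite way.

**Theorem 3.** *Let $B=\gamma ab^\top$ for unit vectors $a,b$, and consider (2.2).*

*(a) Suppose that $\eta_t,c_t$ are non-random, each $\eta_t$ has difference quotients in $[1/L,L]$, and $|c_t|\le L$. If $\gamma\ge\gamma_0(L)$, then on the event $\|W\|\le L$,*
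$$\mathbb P\big(\|\mu^t-\beta\|\le R\mid W,\beta\big)\le R\,\gamma^{1-t}/\sigma\qquad(t\ge1,\ R>0).$$
*On this event, $\|\mu^t\|\to\infty$ almost surely.*

*(b) Under Assumption 1, for every $R>0$ there is $\gamma_0$ such that self-tuned AMP with $\gamma\ge\gamma_0$ satisfies, with probability tending to one,*
$$\max\big\{p^{-1}\|\mu^u-\beta\|^2:\ u\le1+\lceil\log p/\log\gamma\rceil\big\}>R.$$

## 5 Comparison of the two schemes

Take $\gamma=p^c$ in (3.1), with $0<c<1/2$. The error of parallel AMP exceeds any given constant within $1+\lceil1/c\rceil$ iterations. On the same data, the error of sequential AMP comes arbitrarily close to $M_\infty$ after a number of sweeps that does not depend on $p$ or $c$.

The schemes also separate when $\gamma$ is a large constant. Take $t=1+\lceil\log p/\log\gamma\rceil$, a symmetric prior and non-random tuning. By Theorem 2(a), the mean of the design changes the sequential iterate by $O(p^{-1/4})$ in mean square. By Theorem 3(a) with $R=p^{3/4}$, the parallel iterate has mean squared error above $\sqrt p$ with probability tending to one.

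Conditioning extends Theorem 1 to a random $B$ independent of everything else. For example, it covers Gaussian rows with covariance $(I+\Sigma)/n$, for any positive semidefinite $\Sigma$ with $\max_j\Sigma_{jj}\to0$. This includes factor models with any number of factors and diverging leading eigenvalues.

## 6 Discussion

Sequential updating protects message passing against every fixed perturbation that is small column by column. The convergence in Theorem 1 is in the customary order for state evolution, with $p\to\infty$ before $t\to\infty$. We do not prove convergence over infinitely many sweeps at fixed $p$.

Our results concern the scalar-variance algorithms of Section 2. For swept AMP they remove the effect of $B$, but do not identify the error on the centered design. The lower bound on the slope excludes soft thresholding and compactly supported priors. These cases, and means comparable to the standard deviation, remain open.

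## Appendix

For a scalar sequence $g$ and a set $J$ of steps, let $\|g\|_J^2=\sum_{k\in J}g_k^2$. For an integer $K$, we write $\|g\|_K$ when $J=\{1,\dots,K\}$. An *interval* is a set of consecutive steps within one sweep. For a $p\times p$ matrix $G$, let
$$\operatorname{tril}_JG=(G_{j_kj_l}\mathbf 1\{l<k\})_{k,l\in J}.$$
Appendix D contains the main comparison result, Proposition 1. It does not depend on Appendices A–C and may be read first.

## A Proof of Theorem 1

The map $\Psi$ is increasing and Lipschitz from $[0,M_0]$ to itself. Picard iteration therefore gives unique solutions of (4.1) and (4.2), and it preserves the bounds $M_\infty\le M\le M_0$.

In (4.1), the bound $M\le M_i$ on $[i,\infty)$ implies $M\le M_{i+1}$ on $[i+1,\infty)$. In (4.2), suppose $M(i)\le M_i$. Since $\Psi(M_i)\le M_i$, Picard iteration gives $M\le M_i$ on $[i,i+1]$, and then $M(i+1)\le M_{i+1}$. This proves the stated inequalities.

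Fix an integer $T>t$. Apply Lemma 1 with $\varepsilon=\max(p^{-1/2},\max_j\|B_j\|)$, so that $\lambda\to0$. Divide each sweep into $m$ blocks of nearly equal length. We let $p\to\infty$ with $m$ fixed. Constants $C$ may depend on $T$ but not on $m$.

**Step 1: a reference trajectory.** Let $k_b$ be the first step of block $b$, and let $b(k)$ be the block containing $k$. Label each coordinate by the list of blocks in which it is visited. The label frequencies converge, almost surely in the reshuffled case, and we condition on the order.

Let $w_{bi}$ be the limiting fraction of coordinates whose last visit before block $b$ was in block $i$. The index $i=0$ stands for no visit. Define
$$\hat M_b=w_{b0}M_0+\sum_{1\le i<b}w_{bi}\Psi(\hat M_i),\qquad\hat\tau_b=\sigma^2+\alpha\hat M_b,\qquad\hat c_{bi}=\alpha w_{bi}\Psi(\hat M_i)/\hat\tau_i,$$
with $\hat c_{bi}=0$ for $i\ge b$.

In cyclic order, the preceding $m$ blocks have weight $1/m$ each. In reshuffled order, if $a$ blocks of the current sweep are complete, each of them has weight $1/m$, and each block of the preceding sweep has weight $(1-a/m)/m$. Thus $\hat M$ is the left-endpoint discretization of (4.1) or (4.2). Gronwall's inequality gives $|\hat M_b-M((b-1)/m)|\le C/m$.

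Starting from $\bar\mu^0=\mu^0$, define
$$\hat r_b=W_0(\beta-\bar\mu^{k_b-1})+\xi+\sum_{i<b}\hat c_{bi}\hat r_i,$$
$$\hat h_k=\bar\mu^{k-1}_{j_k}+(W_0^\top\hat r_{b(k)})_{j_k},\qquad\bar\mu^k_{j_k}=\eta(\hat h_k;\hat\tau_{b(k)}).$$
After a rotation, $W_0$ consists of $n-o(n)$ independent Gaussian rows and $o(n)$ zero rows. The zero rows do not affect the fields and contribute $o_P(\sqrt p)$ to $\hat r_b$. The variance normalization is off by a factor $1+o(1)$, which does not change the limits of this finite Lipschitz recursion.

Apply Lemma 4 with $\varphi^b=\beta-\bar\mu^{k_b-1}$, so that $\hat h_k=\beta_{j_k}+z^{b(k)}_{j_k}$. By induction, the limiting variance of $z^b$ is $\hat\tau_b$. The weights $\hat c_{bi}$ are those required by the lemma, because $\mathbb E\,\partial_h\eta=\operatorname{mmse}(\tau)/\tau$.

It follows that $p^{-1}\|\beta-\bar\mu^{k_b-1}\|^2\to\hat M_b$ in probability. Let $\mathcal L_{bi}$ be the set of steps in block $i$ that are last visits before block $b$. Then also
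$$\frac1n\sum_{l\in\mathcal L_{bi}}\nu(\hat h_l;\hat\tau_i)\to\alpha w_{bi}\Psi(\hat M_i).\tag{A.1}$$
Finally, with probability tending to one, every block satisfies
$$\|\hat r_b\|^2\le Cp,\qquad\sum_{k:\,b(k)=b}\big\{\hat h_k^2+\beta_{j_k}^2+(\bar\mu^{k-1}_{j_k})^2+(\bar\mu^k_{j_k})^2\big\}\le Cp/m.\tag{A.2}$$

**Step 2: the quantity $\zeta$ in Proposition 1 is $o_P(\sqrt p)$.** The first three terms of $\zeta$ are $O_P(\lambda\sqrt p)$, by (A.2) and (D.5). For the last term, put $\bar\delta^u=\bar\mu^{up}-\bar\mu^{(u-1)p}$. On the event $\|W_0\|\le L$, this is a Lipschitz function of $(\beta,\xi)$ with a constant independent of $p$. By Lemma 3, it suffices to show that $\|\mathbb E(\bar\delta^u\mid W)\|=o_P(\sqrt p)$.

Run the reference again with the same $W_0$ and an independent copy $(\beta',\xi')$. Apply Lemma 4 to the concatenation of the two runs. All covariances between their Gaussian limits vanish, by induction. Indeed, given the label, the two errors are independent by the induction hypothesis. They are centered because $\mu^0$ and every posterior mean have the same expectation as $\beta$.

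Consequently $p^{-1}\langle\bar\delta^u,\bar\delta'^u\rangle\to0$ in probability. On $\|W_0\|\le L$ these variables are uniformly integrable, since the iterates grow at most linearly in the data. Their conditional expectation given $W$ is $p^{-1}\|\mathbb E(\bar\delta^u\mid W)\|^2$, which proves the claim.

**Step 3: the defect.** Proposition 1 is deterministic, so we may apply it with the realized weights and denoisers of sequential AMP on $X$. Let $\bar r_k,\bar h_k,d_k$ be as defined there. Put
$$D_k=|h_k-\hat h_k|+|\tau_k-\hat\tau_{b(k)}|,\qquad\Theta_K=\frac1p\sum_{k\le K}D_k+m^{-1/2}.$$
The following bounds hold simultaneously for $K\le Tp$, with probability tending to one. The function $\nu$ is Lipschitz, and $\tau_k$ moves by at most $C/m$ within a block. So (A.1) gives
$$\max_{k\le K}|\tau_k-\hat\tau_{b(k)}|\le C\Theta_K.\tag{A.3}$$

Write $b=b(k)$ and $\rho_k=\bar r_k-\hat r_b$. Then
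$$\rho_k=-W_0(\bar\mu^{k-1}-\bar\mu^{k_b-1})+\sum_lc_{kl}\rho_l+\sum_i\vartheta'_{ki}\hat r_i+\sum_i\vartheta''_{ki}\hat r_i,\tag{A.4}$$
where
$$\vartheta'_{ki}=\sum_{l:\,b(l)=i}(c_{kl}-c_{k_bl}),\qquad\vartheta''_{ki}=\sum_{l:\,b(l)=i}c_{k_bl}-\hat c_{bi}.$$
Regularity gives $\sum_i|\vartheta'_{ki}|\le C/m$. Equation (A.1) gives $\sum_i\max_{k\le K}|\vartheta''_{ki}|\le C\Theta_K$. Hence (A.2) and (D.1) imply $\max_{k\le K}\|\rho_k\|\le C\sqrt p\,\Theta_K$.

Now $\bar h_k-\hat h_k=(W_0^\top\rho_k)_{j_k}$. We bound the contribution of each term in (A.4) to $\|\bar h-\hat h\|_K$.

- The first contributes at most $C\sqrt{p/m}$, by (A.2) and (D.4) with $\theta=2/m$.
- The second and fourth contribute at most $C\sqrt p\,\Theta_K$, by (D.2).
- By Cauchy–Schwarz, the squared contribution of the third is at most $Cm^{-2}\sum_i\|W_0^\top\hat r_i\|^2\le Cp/m$.

Also,
$$|d_k|\le C|\bar h_k-\hat h_k|+C(1+|\hat h_k|)|\tau_k-\hat\tau_{b(k)}|.$$
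Together with (A.2) and (A.3), these bounds give
$$\|\bar h-\hat h\|_K+\|d\|_K\le C\sqrt p\,\Theta_K.\tag{A.5}$$

**Step 4: conclusion.** Proposition 1, Step 2, (A.3) and (A.5) yield
$$\|D\|_K+\|\mu^K-\bar\mu^K\|\le Cp^{-1/2}\sum_{k\le K}D_k+C\sqrt{p/m}.\tag{A.6}$$
For $K'=(K-\lfloor\omega p\rfloor)_+$, Cauchy–Schwarz gives
$$p^{-1/2}\sum_{k\le K}D_k\le\sqrt T\,\|D\|_{K'}+\sqrt\omega\,\|D\|_K.$$
Choose $\omega$ with $C\sqrt\omega=1/2$ and iterate over $O(T/\omega)$ intervals. This gives $\|D\|_{Tp}\le C\sqrt{p/m}$, and then $\|\mu^K-\bar\mu^K\|\le C\sqrt{p/m}$ for every $K\le Tp$. By Step 1,
$$\big|p^{-1}\|\mu^{\lfloor tp\rfloor}-\beta\|^2-M(t)\big|\le Cm^{-1/2}$$
with probability tending to one. Since $m$ is arbitrary, the theorem follows. ∎

## B Proof of Theorem 2

Condition on the order and on a matrix $W$ in the event of Lemma 1. We compare the runs on $X$ and on $W$ with a common run on $W_0$.

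**(a)** Let $\bar\mu$ be the run of the given scheme on $(W_0,W_0\beta+\xi)$. Its defect is zero. By Proposition 1(ii), its iterates in the first $t$ sweeps are $C^t$-Lipschitz functions of $(\beta,\xi)$. They are odd, so they vanish at the origin and have mean zero.

Lemma 3 and (D.5) now give $\mathbb E_{\beta,\xi}\zeta^2\le C^t\lambda^2p$. Apply Proposition 1(i) once to $X$ and once to $W$. The triangle inequality and $\lambda^2=\varepsilon^{2/3}$ prove the claim.

**(b)** Take $\varepsilon$ as in Appendix A. Let $(\bar\mu,\hat r,\hat h,\bar v)$ be swept AMP on $W_0$, with $\tau_k$ replaced by the recursively defined numbers
$$\hat\tau_k=\sigma^2+\frac1n\sum_j\mathbb E_{\beta,\xi}\,\bar v_j^{k-1}.$$
Denote its weights by $\hat c_{kl}$. This scheme is regular, its denoisers are odd, and its tuning does not depend on $(\beta,\xi)$. As in (a), $\zeta=o_P(\sqrt p)$. With probability tending to one, $\|\hat h\|_{tp}$ and $\max_{k\le tp}\|\hat r_k\|$ are at most $C\sqrt p$.

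By Proposition 1(ii), each average $n^{-1}\sum_j\bar v_j^{k-1}$ is $Cp^{-1/2}$-Lipschitz in $(\beta,\xi)$. Gaussian concentration shows that all these averages are within $p^{-1/4}$ of their means, with probability tending to one.

Put $D_k=|h_k-\hat h_k|+|\tau_k-\hat\tau_k|$, and define $\Theta_K$ as before with an arbitrary fixed $m$. Then
$$\max_{k\le K}|\tau_k-\hat\tau_k|\le C\Theta_K,\qquad\sum_l\max_{k\le K}|c_{kl}-\hat c_{kl}|\le C\Theta_K.$$
The second bound holds because only $l=p,2p,\dots,(t-1)p$ contribute. The differences $\rho_k=\bar r_k-\hat r_k$ satisfy
$$\rho_k=\sum_lc_{kl}\rho_l+\sum_l(c_{kl}-\hat c_{kl})\hat r_l.$$
Thus (D.1) and (D.2) give (A.5), and Proposition 1 gives (A.6). Step 4 of Appendix A shows that $\|\mu^{tp}(X)-\bar\mu^{tp}\|=o_P(\sqrt p)$. The same argument applies to $\mu^{tp}(W)$. ∎

## C Proof of Theorem 3

Fix $W$, $\beta$ and the component of $\xi$ orthogonal to $a$. We compare two runs with different values of $a^\top\xi$, and write $\Delta$ for their differences. Put $z_u=|a^\top\Delta r^u|$. Implied constants do not depend on $\gamma$, $u$ or $p$.

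**(a)** We show by induction that
$$\|\Delta\mu^u\|\le z_u,\qquad\|\Delta r^u\|\le2z_u.\tag{C.1}$$
This holds at $u=0$. If it holds at $u$, then $\Delta h^u=\gamma(a^\top\Delta r^u)b+O(z_u)$. Hence, for a diagonal matrix $\Lambda$ with entries in $[1/L,L]$,
$$\begin{aligned}\Delta\mu^{u+1}&=\gamma(a^\top\Delta r^u)\Lambda b+O(z_u),\\ \Delta r^{u+1}&=-\gamma^2(a^\top\Delta r^u)(b^\top\Lambda b)\,a+O(\gamma z_u).\end{aligned}\tag{C.2}$$
Since $b^\top\Lambda b\ge1/L$, for large $\gamma$ this gives (C.1) at $u+1$. It also gives $z_{u+1}\ge\gamma^2z_u/(2L)\ge\gamma z_u$ and $\|\Delta\mu^{u+1}\|\ge z_u$. Thus $\|\Delta\mu^t\|\ge\gamma^{t-1}z_0$.

The values of $a^\top\xi$ for which $\|\mu^t-\beta\|\le R$ therefore form a set of diameter at most $2R\gamma^{1-t}$. The density of $a^\top\xi$ is at most $1/(2\sigma)$, which proves the bound. Taking $R=\gamma^{t/2}$ and applying the Borel–Cantelli lemma gives divergence.

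**(b)** Let $t=1+\lceil\log p/\log\gamma\rceil$. With probability tending to one, $\|W\|$ is bounded and the vectors we fixed have norm $O(\sqrt p)$. Consider only runs with $\|\mu^u-\beta\|^2\le Rp$ for all $u\le t$. Constants may now depend on $R$.

For $u<t$, the lower slope bound gives $\|h^u\|=O(\sqrt p)$. Moreover,
$$c_u\cdots c_{u-i+1}\le(\tau_{\max}/\sigma^2)(1-\sigma^2/\tau_{\max})^i.$$
So the component of $r^u$ orthogonal to $a$ has norm $O(\sqrt p)$. The identity $h^u-\mu^u=W^\top r^u+\gamma(a^\top r^u)b$ then gives $\|r^u\|=O(\sqrt p)$ for large $\gamma$.

For two such runs, add the hypothesis $\sqrt p\,|\Delta\tau_u|\le z_u$ to (C.1). Assumption 1 gives
$$\sqrt p\,(|\Delta\tau_{u+1}|+|\Delta c_{u+1}|)=O(\gamma z_u).$$
The differences in tuning add $O(z_u)$ to the first line of (C.2) and $O(\gamma z_u)$ to the second. The induction therefore goes through as before. Such runs have conditional probability at most $\sqrt{Rp}\,\gamma^{1-t}/\sigma$, which tends to zero. ∎

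## D Auxiliary results

We use two elementary bounds. First, if the weights are $L$-regular and $z_k=z'_k+\sum_{l<k}c_{kl}z_l$, Gronwall's inequality gives
$$\max_{k\le K}\|z_k\|\le C^t\max_{k\le K}\|z'_k\|\qquad(K\le tp).\tag{D.1}$$
Second, an interval $J$ visits distinct coordinates. So for any weights and any vectors $z_l\in\mathbb R^p$, Minkowski's inequality gives
$$\Big\|\Big(\sum_lc_{kl}(z_l)_{j_k}\Big)_k\Big\|_J\le\sum_l\max_{k\in J}|c_{kl}|\,\|z_l\|.\tag{D.2}$$

**Lemma 1.** *Let $\alpha/2\le p/n\le2\alpha$, $p^{-1/2}\le\varepsilon\le1$, $\max_j\|B_j\|\le\varepsilon$ and $\lambda=\varepsilon^{1/3}$. Let $P$ project onto the left singular vectors of $B$ with singular value above $\lambda$, and put $W_0=(I-P)W$. Then $\operatorname{rank}P\le\lambda^4p$.*

*There is $L=L(\alpha)$ such that, for each fixed $\theta\in(0,1]$, the following holds with probability at least $1-C_\theta\exp(-p^{1/4})$. There are symmetric matrices $E,H$ with*
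$$\begin{gathered}X^\top X=W_0^\top W_0+E+H,\qquad H\succeq0,\qquad\max_jH_{jj}\le L\lambda^4,\\ \|W_0\|\le L,\qquad\|E\|\le L\lambda,\qquad\|X-W_0\|_F^2\le L\lambda^4p,\end{gathered}\tag{D.3}$$
*and, for every interval $J$ in the first $p$ sweeps,*
$$\|\operatorname{tril}_JE\|\le L\lambda,\qquad\text{and}\qquad\|\operatorname{tril}_J(W_0^\top W_0)\|\le L\sqrt\theta\ \text{ if }|J|\le\theta p.\tag{D.4}$$
*The same holds with $W$ in place of $X$ and the same $W_0$.*

*Proof.* The rank bound follows from $\|B\|_F^2\le\lambda^6p$. Put $B'=(I-P)B$, so that $\|B'\|\le\lambda$. Take
$$E=W^\top B'+B'^\top W,\qquad H=X^\top PX+B'^\top B'.$$
For the design $W$, take $E=0$ and $H=W^\top PW$.

The variable $n\|PW_j\|^2$ is chi-squared with at most $\lambda^4p$ degrees of freedom. It exceeds $5\lambda^4p$ with probability at most $\exp(-\lambda^4p)\le\exp(-p^{1/3})$. Together with the standard bound on $\|W\|$, this proves (D.3).

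Fix unit vectors $u,v\in\mathbb R^J$. Every partial sum of $\sum_lv_lB'_{j_l}$ has norm at most $\lambda$, and the same is true with $u$ in place of $v$. Hence $u^\top(\operatorname{tril}_JE)v$ is a centered Gaussian variable with variance at most $4\lambda^2/n$.

Next, $n\,u^\top\operatorname{tril}_J(W_0^\top W_0)v$ is a sum of at most $n$ independent Gaussian quadratic forms. Their common matrix is the strictly lower triangular part of $uv^\top$, which has trace zero and Frobenius norm at most one. By Bernstein's inequality, the sum exceeds $ns$ in absolute value with probability at most $2\exp\{-cn\min(s,s^2)\}$.

Take union bounds over two $1/4$-nets of size at most $9^{|J|}$, and over at most $p^3$ intervals. This gives (D.4). ∎

Since $\mu^0=\mathbb E\beta$, (D.3) implies
$$\mathbb E_{\beta,\xi}\big\{\|H^{1/2}(\beta-\mu^0)\|^2+\|(X-W_0)^\top\xi\|^2\big\}\le C\lambda^4p.\tag{D.5}$$

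The matrix $H$ may have a large norm. The next lemma shows that the fields it generates nevertheless lie near a fixed subspace of small dimension. Its determinant argument is a finite-dimensional form of Matsaev's bound.

**Lemma 2.** *Let $H\succeq0$ satisfy $\max_jH_{jj}\le L\lambda^4$, where $L\ge1\ge\lambda$. Put $F=H^{1/2}$. There is a subspace $V\subset\mathbb R^p$ of dimension at most $4L\lambda^2p$ with the following property. For all $s,\delta,m_1,\dots,m_p\in\mathbb R^p$, the vector with entries*
$$F_k^\top\Big\{s+\sum_{l<k}(m_l-F_l\delta_l)\Big\},\qquad k=1,\dots,p,$$
*lies within distance $\lambda\|s\|+2L\lambda^2\|\delta\|+\lambda(p\sum_l\|m_l\|^2)^{1/2}$ of $V$.*

*Proof.* Since $\operatorname{tr}H\le L\lambda^4p$, the matrix $F$ has at most $L\lambda^2p$ singular values above $\lambda$.

The linear map $(m_l)_l\mapsto(F_k^\top\sum_{l<k}m_l)_k$ has squared Frobenius norm at most $p\operatorname{tr}H$. It therefore has at most $L\lambda^2p$ singular values above $\lambda\sqrt p$.

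Let $U$ be the lower triangular matrix with $U+U^\top=H$. Positivity of $H$ gives
$$I+\lambda^{-4}U^\top U\preceq(I+\lambda^{-2}U)^\top(I+\lambda^{-2}U).$$
The determinant of the right side is $\prod_j\{1+H_{jj}/(2\lambda^2)\}^2\le\exp(L\lambda^2p)$. Thus $U$ has at most $2L\lambda^2p$ singular values above $\lambda^2$. Its diagonal part has norm at most $L\lambda^4/2$.

Let $V$ be spanned by the left singular vectors belonging to these three groups of large singular values. ∎

Apply Lemma 2 with the coordinates listed in the order of sweep $u$. For an interval $J$ in that sweep, let $V_J$ be the image of $V$ under the map that zeroes all coordinates not visited in $J$. Define the seminorm
$$N_u(z)=\max_J\|\operatorname{proj}_{V_J}z\|\le\|z\|.$$
For given $\lambda$, it depends only on $H$ and the order.

**Lemma 3.** *Fix $H$ and the order, and suppose $\lambda\ge p^{-1/6}$. If $z\in\mathbb R^p$ is a $\Lambda$-Lipschitz function of $(\beta,\xi)$, then $\mathbb E\,N_u(z-\mathbb Ez)^2\le C\Lambda^2\lambda^2p$.*

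*Proof.* By Assumption 1, $z$ is a $C\Lambda$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincaré inequality, applied along an orthonormal basis of $V_J$, gives
$$\mathbb E\|\operatorname{proj}_{V_J}(z-\mathbb Ez)\|^2\le C\Lambda^2\dim V_J.$$
By Gaussian concentration, taking the maximum over at most $p^2$ intervals costs a further $C\Lambda^2\log p$. Finally, $\log p\le C\lambda^2p$. ∎

**Proposition 1.** *For every $L\ge1$ there are $\theta,\lambda_0\in(0,1)$ and $C$ with the following property. Let $\lambda\le\lambda_0$ and $p\ge1/\theta$. Suppose that (D.3) and (D.4) hold for the first $t$ sweeps, and consider an $L$-regular scheme.*

*(i) Let $(\mu,h)$ be its run on $(X,X\beta+\xi)$. Let $\bar\mu^k$ be any sequence with $\bar\mu^0=\mu^0$ that changes only coordinate $j_k$ at step $k$. Define its residuals, fields and defects by*
$$\bar r_k=W_0(\beta-\bar\mu^{k-1})+\xi+\sum_{l<k}c_{kl}\bar r_l,\qquad\bar h_k=\bar\mu^{k-1}_{j_k}+(W_0^\top\bar r_k)_{j_k},\qquad d_k=\bar\mu^k_{j_k}-\eta_k(\bar h_k).$$
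*Put*
$$\zeta=\lambda\max_{k\le tp}\|\beta-\bar\mu^k\|+\|H^{1/2}(\beta-\mu^0)\|+\|(X-W_0)^\top\xi\|+\max_{u\le t}N_u(\bar\mu^{up}-\bar\mu^{(u-1)p}).$$
*Then, for every $K\le tp$,*
$$\|h-\bar h\|_K+\|\mu^K-\bar\mu^K\|\le C^t(\|d\|_K+\zeta).$$

*(ii) For the design $W_0$, the vector of fields and each iterate in the first $t$ sweeps are $C^t$-Lipschitz functions of the response.*

*Proof.* Until $\theta$ is chosen, constants depend only on $L$. We take $\lambda_0=\sqrt\theta$ and assume $L\theta\le1/2$.

**Decomposition.** By linearity, $r_k=Xe_k+\kappa_k\xi$ and $\bar r_k=W_0\bar e_k+\kappa_k\xi$, where
$$e_k=\beta-\mu^{k-1}+\sum_{l<k}c_{kl}e_l,\qquad\kappa_k=1+\sum_{l<k}c_{kl}\kappa_l,$$
and $\bar e_k$ is defined in the same way from $\bar\mu$. Set
$$G=W_0^\top W_0+E,\qquad F=H^{1/2},\qquad f_k=e_k-\bar e_k,\qquad s_k=Fe_k,\qquad g_k=h_k-\bar h_k.$$

Let $a_k^-$ and $a_k$ be coordinate $j_k$ of $\mu-\bar\mu$ before and after step $k$. Let $\delta_k$ and $\bar\delta_k$ be the increments of that coordinate in the two trajectories. For some $\chi_k\in[1/L,L]$,
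$$a_k=\chi_kg_k-d_k,\qquad\delta_k=\bar\delta_k+a_k-a_k^-.\tag{D.6}$$
By (D.3), the field difference splits as $g_k=u_k+q_k$, where
$$u_k=F_{j_k}^\top s_k,\qquad q_k=a_k^-+(Gf_k)_{j_k}+o_k,\qquad o_k=\{E\bar e_k+\kappa_k(X-W_0)^\top\xi\}_{j_k}.$$

Within a sweep, $\bar e_k$ consists of the error at the start of the sweep, the subsequent increments, and the memory sum. Bound their contributions to $o$ using $\|E\|$, (D.4) and (D.2), respectively. With (D.1), this gives $\|o\|_K\le C^t\zeta$.

Define
$$\Phi(k)=\|d\|_K+\|o\|_K+2\zeta+\|g\|_k+\max_{l\le k}\|f_l\|+\max_{l\le k}\|s_l\|,$$
where empty maxima are zero. Fix an interval $J=\{k_0,\dots,k_1\}$ with $|J|\le\theta p$ and $k_1\le K$. Write
$$\Phi_0=\Phi(k_0-1),\qquad Y=\|g\|_J,\qquad S=\max_{l\le k_1}\|s_l\|.$$
We will show that $\Phi(k_1)\le C\Phi_0$. From (D.6) and the definition of $\zeta$,
$$\begin{gathered}\|a^-\|_J\le\|\mu^{k_0-1}-\bar\mu^{k_0-1}\|\le L\Phi_0,\qquad\|a\|_{k_1}\le C(\Phi_0+Y),\\ \lambda\|\bar\delta\|_J\le\Phi_0,\qquad\lambda\|\delta\|_J\le C(\Phi_0+\lambda Y).\end{gathered}\tag{D.7}$$

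**Step 1: the Gaussian part has small gain on $J$.** The recursion for $f$ gives
$$\max_{k\in J}\|f_k\|\le\|a\|_{k_1}+2L\Phi_0+L\theta\max_{k\in J}\|f_k\|.$$
Hence $\max_{k\in J}\|f_k\|\le C(\Phi_0+Y)$. For $k\in J$,
$$(Gf_k)_{j_k}=-\{G(\mu^{k_0-1}-\bar\mu^{k_0-1})\}_{j_k}-\sum_{l\in J,\,l<k}G_{j_kj_l}(a_l-a_l^-)+\sum_{l<k}c_{kl}(Gf_l)_{j_k}.$$
We have $\|\operatorname{tril}_JG\|\le2L\sqrt\theta$. In (D.2), the steps before $J$ have total weight at most $2L$, and those in $J$ have total weight at most $L\theta$. Therefore
$$\|q\|_J\le C\Phi_0+C\sqrt\theta\,Y.\tag{D.8}$$

**Step 2: the energy identity.** Put $s_k'=s_k-F_{j_k}\delta_k$. Then
$$s_{k+1}=s_k'+m_k,\qquad m_k=\sum_l(c_{k+1,l}-c_{kl})s_l.$$
If $k,k+1\in J$, regularity gives $\|m_k\|\le LS/p$.

We also have $\|s_{k_0}\|\le C\Phi_0$. For $k_0=1$, this follows from the definition of $\zeta$. Otherwise it follows from $\|m_{k_0-1}\|\le4L\Phi_0$, $\|F_j\|\le\sqrt L\lambda^2$ and $\lambda|\delta_{k_0-1}|\le C\Phi_0$.

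Expanding squares gives
$$\|s_k'\|^2=\|s_k\|^2-2u_k\delta_k+H_{j_kj_k}\delta_k^2.$$
When $k,k+1\in J$, it also gives $\|s_{k+1}\|^2-\|s_k'\|^2\le2\langle s_{k+1},m_k\rangle\le2LS^2/p$. Sum over $J'=\{k_0,\dots,k\}\subset J$, and use (D.7) and $\lambda^2\le\theta$. We obtain
$$\|s_k'\|^2+2\sum_{l\in J'}u_l\delta_l\le C\Phi_0^2+C\theta(Y^2+S^2).\tag{D.9}$$

**Step 3: the reference supplies little energy.** Apply Lemma 2 with $s=s_{k_0}$, setting $\delta_l$ and $m_l$ to zero outside $J'\setminus\{k\}$. On $J'$ we can write $u=w+\rho$, where $w\in V_{J'}$ and
$$\|\rho\|\le C\lambda(S+\lambda\|\delta\|_J).$$
By the definition of $\zeta$ and (D.7),
$$\Big|\sum_{l\in J'}u_l\bar\delta_l\Big|\le\zeta\|u\|_{J'}+2\|\rho\|\,\|\bar\delta\|_J\le\Phi_0\|u\|_{J'}+C\Phi_0(\Phi_0+Y+S).$$

By (D.6),
$$\delta_l=\chi_lu_l+\bar\delta_l+(\chi_lq_l-d_l-a_l^-).$$
Using $\chi_l\ge1/L$, (D.8) and Young's inequality, we get
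$$2\sum_{l\in J'}u_l\delta_l\ge L^{-1}\|u\|_{J'}^2-C\Phi_0(\Phi_0+Y+S)-C\theta Y^2.\tag{D.10}$$

**Step 4: conclusion.** We have $Y\le\|u\|_J+\|q\|_J$ and $S\le C\Phi_0+\max_{k\in J}\|s_k'\|+LS/p$. Recall that $1/p\le\theta$. Combining these bounds with (D.8)–(D.10) gives
$$Y^2+S^2\le C\Phi_0(\Phi_0+Y+S)+C\theta(Y^2+S^2).$$
Choose $\theta$ so that $C\theta\le1/2$. Then $Y+S\le C\Phi_0$, and Step 1 gives $\Phi(k_1)\le C\Phi_0$.

At most $3t/\theta$ such intervals cover the first $K$ steps. Thus $\Phi(K)\le C^t\Phi(0)$ with a new constant $C$. Since $\|\mu^K-\bar\mu^K\|\le\|a\|_K\le L\Phi(K)$, part (i) follows.

For (ii), compare two runs on $W_0$ with responses $y$ and $y'$. The same decomposition holds with $E=H=0$, $d=u=0$ and $o_k=\kappa_k\{W_0^\top(y-y')\}_{j_k}$. Omit $\zeta$ from $\Phi$. Then (D.8) alone gives $Y\le C\Phi_0$, and $\|o\|_{tp}\le C^t\|y-y'\|$ completes the proof. ∎

The last lemma is the known state evolution for finitely many AMP iterations with memory and side information. It is a special case of the results of Javanmard and Montanari (2013) and Gerbelot and Berthier (2023). See also Celentano et al. (2020) for the formulation with memory.

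**Lemma 4.** *Let $W$ have i.i.d. $N(0,1/n)$ entries, with $p/n\to\alpha$, and fix an integer $K$. Give coordinate $j$ a deterministic label $\omega_j$ from a finite set, with convergent label frequencies, and an i.i.d. vector $\beta_j$ of fixed dimension with all moments finite. Let the rows of $(\xi^1,\dots,\xi^K)$ be i.i.d. centered Gaussian vectors. Assume that $W$, $\beta$ and $\xi$ are independent. For Lipschitz functions $\varphi_b$ acting coordinatewise, define*
$$\varphi^b=\varphi_b(\omega,\beta,z^1,\dots,z^{b-1}),\qquad r^b=\xi^b+W\varphi^b-\alpha\sum_{i<b}\mathbb E(\partial_{z^i}\varphi_b)\,r^i,\qquad z^b=W^\top r^b-\varphi^b.$$
*In the expectations, $z$ is replaced by a centered Gaussian vector $Z$, independent of $(\omega,\beta)$, with covariance defined recursively by*
$$\mathbb E\,Z^bZ^i=\mathbb E\,\xi^b_1\xi^i_1+\alpha\,\mathbb E\,\varphi_b\varphi_i.$$
*Then, for every pseudo-Lipschitz function $\psi$ of order two,*
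$$\frac1p\sum_j\psi(\omega_j,\beta_j,z_j^1,\dots,z_j^K)\to\mathbb E\,\psi(\omega,\beta,Z),\qquad\frac1n\|r^b\|^2\to\mathbb E(Z^b)^2,$$
*in probability.*
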